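\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Federated Reinforcement Learning in Heterogeneous Continuous Environments: One Stationary Policy Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We study Federated Reinforcement Learning with Environment Heterogeneity (FRL-EH) in continuous control, where the environments are deterministic up to small perturbations and differ in their physical parameters. Their transition kernels are mutually singular, so guarantees that depend on a statistical distance between kernels are uninformative. We prove that, in this regime, the cost of sharing one stationary policy vanishes. For control-affine dynamics with two independent actuators and a small time step, the robust performance of any history-dependent policy is matched by a stationary policy, simultaneously in all environments. Hence stationary policies asymptotically attain the optimal worst-case value over an arbitrary covering set, with no rectangularity assumption. If the set is compact and identifiable, one stationary policy is nearly optimal in every one of its environments, however different they are. For $K$ separated local environments and any time step, we determine the optimal average and worst-case values exactly, and approach them with one round of communication. The policies store information in the fine position of the physical state. We also show that QAvg and FedRQ can lose almost the entire return in this setting, and that the main theorem fails under nondegenerate Brownian noise.
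\end{abstract}
\begin{IEEEkeywords}
Federated reinforcement learning, robust reinforcement learning, continuous control, stationary policies.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In Federated Reinforcement Learning (FRL), several agents train a common policy without pooling their trajectories. Their environments are rarely identical: two robots of the same design differ in mass, link lengths and motor strength. FRL with Environment Heterogeneity (FRL-EH) \cite{jin} asks for a single stationary policy that performs well in all of them. Hwang and Hong \cite{hwang} ask that it also perform well in plausible environments not seen in training. They formalize this as a worst-case objective over a {\em covering set}.

The basic question is how much such a policy must lose. A stationary policy sees only the current state. It is not told which environment it is in, and it keeps no record from which to infer this. It is therefore expected to compromise between the environments, and the available guarantees contain an error that grows with their heterogeneity.

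These guarantees concern kernels that are statistically close. The experiments in \cite{hwang}, on the other hand, use physical simulators with perturbed parameters. Two deterministic simulators with slightly different masses have mutually singular kernels. In this paper we determine what a stationary policy can achieve in this regime when actions are continuous, and we find that no compromise is needed.

\subsection{Related Works}

Jin et al.\ \cite{jin} introduced QAvg, which solves the environment with the averaged kernel, and bounded its error by the total variation between the local kernels. Labbi et al.\ \cite{labbi} proved global convergence of federated policy gradient up to a heterogeneity floor, and showed that optimal common policies can be non-stationary. FedRQ \cite{hwang} optimizes over a rectangular covering set built from the adjacent uncertainty set of \cite{hwangadj}. Finding more efficient covering sets is posed in \cite{hwang} as a direction for future work.

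A set of physical models is not rectangular, since the same mass governs every state. On finite state spaces, non-rectangular and multi-model problems are computationally hard, and their optimal policies generally need memory \cite{wiesemann,steimle}. The efficient method of \cite{li} has an error that scales with the degree of non-rectangularity. The near-optimality guarantees for domain randomization in \cite{chen} use history-dependent policies. Recent work develops such policies for linear systems \cite{fujinami}, and shows that memory is necessary when environments require different actions at a common bottleneck state \cite{yamin}.

In control theory, nonlinear state feedback has been used to stabilize several plants simultaneously \cite{homock}. Near-optimal performance for families of linear plants has been obtained with periodic controllers, which have a clock and an internal state \cite{miller,luo}. We borrow their alternation between probing and control.

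The idea of carrying information in small perturbations of a continuous control goes back to Bismut \cite{bismut} and Sandell and Athans \cite{sandell}. Using the environment as the memory of a reactive policy appears in \cite{peshkin}. Our Lemma~\ref{lem:color} is a random binning argument in the spirit of \cite{gelfand}. The new difficulty here is that information must be written through {\em unknown} dynamics, and an estimate of these dynamics can only be kept in the memory that is being written. To our knowledge, the resulting equivalence of stationary and history-dependent policies has not been established before.

\subsection{Contribution}

We consider control-affine dynamics with time step $h$, an exactly observed state, and adversarial perturbations of the vector field of size $\eta$. Our contributions are as follows.
\begin{itemize}
\item For $K$ separated local environments, we propose FedSM, which merges the local solutions into one stationary policy in a single round. When the local value functions are Lipschitz, its loss in every environment is $\tilde O(Kh+K^2\eta/\Delta)$, where $\Delta$ is a {\em lower} bound on the heterogeneity. It also gives the exact optimal values of the average and worst-case objectives (Theorem~\ref{thm:local}).
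\item Our main result is that, for small $h$, a stationary policy matches the robust performance of any history-dependent policy in all environments at once (Theorem~\ref{thm:main}). No finiteness, parametrization, closeness or identifiability of the environments is assumed.
\item Consequently, memory has no asymptotic value for any covering set (Corollary~\ref{cor:value}). On a compact identifiable set, one stationary policy is nearly optimal in every environment (Corollary~\ref{cor:free}).
\item We give two environments in which QAvg and FedRQ earn at most $\delta$, while FedSM earns at least $1-8\delta$. We also show that memory regains its value under Brownian noise (Propositions~\ref{prop:gap} and~\ref{prop:noise}).
\end{itemize}
These results describe what stationary policies can achieve. They are not sample complexity bounds. The tolerance in Theorem~\ref{thm:local} is explicit, whereas the time step and tolerance produced by the proof of Theorem~\ref{thm:main} are extremely small.

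\subsection{Outline}

Section~2 defines the model. Section~3 presents the main idea for $K$ local environments. Section~4 treats arbitrary covering sets. Section~5 gives the two examples, and Section~6 concludes.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $s^{(i)}$ for the coordinates of $s$. All policies and adversaries are Borel measurable.

\subsection{FRL-EH with Continuous Dynamics}

The state space is $\RR^d$ and the action space is $\Ac=[-1,1]^m$, where $d,m\ge2$. An environment is a vector field $f$. With time step $h\in(0,1]$, it generates
\begin{equation}\label{eq:dyn}
s_{t+1}=s_t+h\big(f(s_t,a_t)+w_t\big),\qquad |w_t|\le\eta\le1,\qquad s_0\sim d_0 .
\end{equation}
The perturbation $w_t$ is chosen by an adversary who knows $f$, the policy and $s_0,a_0,\dots,s_t,a_t$, and who may randomize.

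\begin{assumption}[Regularity and two actuators]\label{ass:reg}
Fix $L\ge1$. All environments belong to the class $\Fc$ of fields $f(s,a)=f(s,0)+G(s)a$ such that $|f|\le1$, $f$ is $L$-Lipschitz in $s$, and the upper left $2\times2$ block of $G(s)$ has singular values at least $1/L$. The common reward $r$ takes values in $[0,1]$ and is $L$-Lipschitz in each argument. The distribution $d_0$ has a density.
\end{assumption}

This assumption is in force throughout. The bound $|f|\le1$ fixes the unit of length, and it implies $\|G(s)\|_{\rm op}\le1$. For a smooth rigid-body model with two motorized joints, list the velocities of these joints first. Up to gear ratios, the block is then a principal submatrix of the inverse inertia matrix, so it is invertible.

A {\em stationary} policy draws $a_t\sim\pi(\cdot|s_t)$. A {\em history-dependent} policy plays $a_t=\mu_t(\xi,s_0,\dots,s_t)$, where $\xi$ is a private random seed. With $\gamma=e^{-h}$, the local objective is
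\begin{equation}
\Lc_{h,\eta}(\pi|f):=\inf_{\rm adversary}\ \EE\Big[(1-\gamma)\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big]\in[0,1].
\end{equation}
The personalized optimum is $\Lc_h^\star(f):=\sup_\pi\Lc_{h,0}(\pi|f)$. For a nonempty covering set $\Uc\subseteq\Fc$, the global objective is $\inf_{f\in\Uc}\Lc_{h,\eta}(\pi|f)$. Thus $f$ is fixed for the whole episode, and only the perturbation changes from step to step.

\subsection{The Existing Algorithms: QAvg and FedRQ}

Let $f_1,\dots,f_K$ be the local environments. In the present notation, FedRQ \cite{hwang} with robustness level $\omega$ targets the bounded solution of
\begin{equation}\label{eq:fedrq}
Q(s,a)=(1-\gamma)r(s,a)+\frac{\gamma}{K}\sum_{k=1}^K\Big[(1-\omega)V\big(s+hf_k(s,a)\big)+\omega\min_{a'\in\Ac}V\big(s+hf_k(s,a')\big)\Big],
\end{equation}
where $V=\max_aQ(\cdot,a)$, and it acts greedily. QAvg is the case $\omega=0$.

\begin{remark}
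The covering set of \cite{hwang} contains the local kernel $P_k$ only if $P_k\ge(1-\omega)\bar P$, where $\bar P$ is the average kernel. For distinct deterministic environments, this fails for every $\omega<1$.
\end{remark}

\section{Main Idea}

Consider $d=m=2$ and the opposite environments $f_\pm(s,a)=\pm a/2$. Suppose that the goal is to increase $s^{(1)}$. No action does so in both environments. Now apply the feedback
\[
a=\big(\cos(s^{(2)}/\eps),\,-\sin(s^{(2)}/\eps)\big)
\]
in continuous time. Under $f_+$, the phase $s^{(2)}/\eps$ is attracted to $2\pi\ZZ$, where $a^{(1)}=1$. Under $f_-$, it is attracted to $\pi+2\pi\ZZ$, where $a^{(1)}=-1$. From almost every initial state, both systems end up moving in the right direction at full speed. The policy has sorted the environments onto different thin subsets of the state space. This section does the same for general local environments.

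\subsection{The Proposed FedSM}

Federated State Marking (FedSM) has parameters $\eps,p\in(0,1]$ and $j\in\{2,\dots,K\}$, and a default stationary policy $\pi_0$.

\vspace{0.1cm}
\noindent{\bf Local update:} Agent $k$ solves its own unperturbed environment. It sends its optimal Q function $Q_k^\star$, normalized by $1-\gamma$, and its model $f_k$ to the server. Let $V_k^\star=\max_aQ_k^\star(\cdot,a)$.

\vspace{0.1cm}
\noindent{\bf Global update:} The server constructs a labeling $\chi:\RR^d\to\{0\}\cup[K]$. For every state $s$, action $b$ and set $I\subseteq[K]$ of size $j$, Lemma~\ref{lem:color} below provides an action $a=a(s,b,I)$ with
\begin{equation}\label{eq:write}
|a-b|\le\eps,\qquad \chi\big(s+h(f_k(s,a)+w)\big)=k\quad\text{for all }k\in I,\ |w|\le\eta_0 .
\end{equation}

\vspace{0.1cm}
\noindent{\bf Global policy:} If $\chi(s)=k\neq0$, let $b$ be greedy for $Q_k^\star(s,\cdot)$, and draw $I$ uniformly among the sets of size $j$ that contain $k$. If $\chi(s)=0$, draw $b\sim\pi_0(\cdot|s)$, and draw $I$ uniformly among all sets of size $j$. In both cases play $a(s,b,I)$.

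\subsection{Theoretical Analysis}

\begin{assumption}[Separation]\label{ass:sep}
There is $\Delta\in(0,1/L]$ such that $\max_a|f_k(s,a)-f_l(s,a)|\ge\Delta$ for all $s$ and all $k\ne l$.
\end{assumption}

Let $\varpi$ be a common nondecreasing modulus of continuity of the functions $V_k^\star$. Under the same actions, two trajectories separate by a factor of at most $e^{Lu}$ in time $u$. Hence one may always take
$\varpi(x)=\int_0^\infty e^{-u}\min\{1,Lxe^{Lu}\}\,du$, which tends to zero with $x$. Put
\[
\ell(\eps):=L\eps+\frac{\varpi(2h\eps)}{1-\gamma},\qquad
\theta:=\eps\Delta\Big(\frac{p}{11K}\Big)^{j},\qquad
\eta_0:=\frac{c\,\theta}{j^3\log(1/\theta)},
\]
where $c\in(0,1]$ depends only on $d$ and $m$.

\begin{theorem}[Optimality of FedSM]\label{thm:local}
Let Assumption~\ref{ass:sep} hold, let $h\in(0,1]$ and $\eta\le\eta_0$, and let $\pi$ be the FedSM policy. For every $k\in[K]$,
\begin{equation}\label{eq:t1a}
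\Lc_{h,\eta}(\pi|f_k)\ge\Lc_h^\star(f_k)-\ell(\eps)-\frac{K-1}{j-1}\big(h+\varpi(3h)\big).
\end{equation}
If $j=K$, then also $\Lc_{h,\eta}(\pi|f_k)\ge\EE\,Q_k^\star(s_0,b_0)-\ell(\eps)-2p$, where $b_0\sim\pi_0(\cdot|s_0)$. Consequently,
\begin{align}
\sup_\pi\frac1K\sum_{k=1}^K\Lc_{h,0}(\pi|f_k)&=\EE\max_{a\in\Ac}\frac1K\sum_{k=1}^KQ_k^\star(s_0,a),\label{eq:avg}\\
\sup_\pi\min_{k\in[K]}\Lc_{h,0}(\pi|f_k)&=\sup_{\pi_0}\min_{k\in[K]}\EE\,Q_k^\star(s_0,b_0),\label{eq:min}
\end{align}
whether $\pi$ ranges over stationary or over history-dependent policies.
\end{theorem}

\begin{IEEEproof}
Fix $k$ and an adversary. By telescoping, the return equals $V_k^\star(s_0)-\sum_t\gamma^t\mathrm{gap}_t$, where
\[
\mathrm{gap}_t=V_k^\star(s_t)-(1-\gamma)r(s_t,a_t)-\gamma V_k^\star(s_{t+1}).
\]
Comparison with the greedy action gives $\mathrm{gap}_t\le h+\varpi(3h)$ at every step. If $\chi(s_t)=k$, the action is within $\eps$ of the greedy one. Since $\eta\le\eps$, we then have $\mathrm{gap}_t\le(1-\gamma)\ell(\eps)$.

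By \eqref{eq:write}, $\chi(s_{t+1})=k$ whenever $k\in I$. This is certain if $\chi(s_t)=k$, and it has conditional probability at least $(j-1)/(K-1)$ otherwise. The expected number of steps with $\chi(s_t)\neq k$ is therefore at most $(K-1)/(j-1)$. This proves \eqref{eq:t1a}.

If $j=K$, then $\chi(s_t)=k$ for all $t\ge1$. When $\chi(s_0)=0$, the first action is within $\eps$ of $b_0$, so the same computation gives a return of at least $Q_k^\star(s_0,b_0)-\ell(\eps)$. By Lemma~\ref{lem:color}, the event $\chi(s_0)\ne0$ has probability at most $2p$. This proves the second bound.

Letting $\eps,p\to0$ gives ``$\ge$'' in \eqref{eq:avg} and \eqref{eq:min}. Conversely, any policy earns at most $\EE\,Q_k^\star(s_0,a_0)$ in environment $k$, and the law of $(s_0,a_0)$ does not depend on $k$.
\end{IEEEproof}

\begin{lemma}\label{lem:color}
Under Assumption~\ref{ass:sep}, there is a labeling $\chi$ with $d_0(\chi\neq0)\le2p$ for which \eqref{eq:write} has a measurable solution $a(s,b,I)$.
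\end{lemma}

\begin{IEEEproof}
Here $C$ denotes constants depending only on $d$ and $m$. Fix $(s,b,I)$ and a cube $B\subseteq\Ac$ of diameter $\eps/2$ containing $b$. If $u$ is affine with $\max_\Ac|u|\ge\Delta$, and $a$ is uniform in $B$, then
\begin{equation}\label{eq:anti}
\Pr\big(|u(a)|\le\delta\big)\le\frac{16m^{3/2}\delta}{\eps\Delta}.
\end{equation}
To see this, project so that $u$ is scalar. If all its partial derivatives are smaller than $\Delta/(4m)$ in absolute value, then $|u|>\Delta/2$ on $\Ac$, and the bound is immediate. Otherwise, condition on all coordinates except one with a large derivative.

The bound applies to $f_k(s,\cdot)-f_l(s,\cdot)$ by Assumption~\ref{ass:sep}. It applies to $f_k(s,\cdot)-v$, for any constant $v$, by Assumption~\ref{ass:reg}. Given $n$, put $\delta=\eps\Delta/(32m^{3/2}j^2n)$. We can then choose $a_1,\dots,a_n\in B$ one after another so that the $jn$ points $s/h+f_k(s,a_i)$, $k\in I$, are more than $\delta$ apart. Indeed, each choice must avoid at most $j^2n$ events of the form \eqref{eq:anti}. These points lie in a unit ball, so they remain separated on the torus $\RR^d/4\ZZ^d$.

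On this torus, draw a Poisson process with $p$ expected points per ball of radius $\delta/3$. Give each point an independent uniform label in $[K]$. Set $\chi(s)=k$ if the ball of radius $\delta/3$ about $s/h$ contains exactly one point and its label is $k$. Otherwise set $\chi(s)=0$.

Let $\upsilon=\delta/(6d)$. The ball of radius $\upsilon$ about a given $x$ is labeled $k$ throughout if there is exactly one Poisson point within $\delta/3+\upsilon$ of $x$, and it lies within $\delta/3-\upsilon$ and has label $k$. This event has probability
\[
\frac pK\Big(1-\frac1{2d}\Big)^d\exp\Big(-p\Big(1+\frac1{2d}\Big)^d\Big)\ge\frac{p}{11K}.
\]
For our $jn$ points these events are independent. Let $q=(p/(11K))^j$. With probability at least $1-e^{-nq}$, some $a_i$ gives the correct label with margin $\upsilon$ for every $k\in I$.

For each $I$, the tuples $\big(s/h\bmod4,\ b,\ (f_k(s,\cdot))_{k\in I}\big)$ form a bounded set of dimension at most $Cj$. Choose a $\upsilon/3$-net of this set in the maximum of the componentwise distances, using the uniform distance on $\Ac$ for the affine maps. The nets have at most $K^j(C/\upsilon)^{Cj}$ elements in total. Take $n=\lceil C'jq^{-1}\log(1/\theta)\rceil$ with $C'=C'(d,m)$ large. Then, with probability at least $3/4$, every net element has a successful action. Also $\upsilon/3\ge\eta_0$ for a suitable $c$. The action of the nearest net element satisfies \eqref{eq:write}.

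Finally, each state has a nonzero label with probability at most $p$. By Markov's inequality, $d_0(\chi\ne0)\le2p$ with probability at least $1/2$. Both properties therefore hold for some labeling.
\end{IEEEproof}

\begin{remark}
If the $V_k^\star$ are Lipschitz uniformly in $h$, then $\ell(\eps)=O(\eps)$. Taking $j=2$ and $p=1$ in \eqref{eq:t1a} gives the loss $\tilde O(Kh+K^2\eta/\Delta)$. Errors in the uploaded models can be counted as part of $\eta$. The right side of \eqref{eq:avg} is the classical QMDP upper bound \cite{littman}, which Theorem~\ref{thm:local} shows to be tight here.
\end{remark}

\section{Arbitrary Covering Sets}

FedSM needs a finite list of separated models, and its tolerance shrinks with the length of the list. It does not cover even an interval of masses. We now drop both the list and Assumption~\ref{ass:sep}.

\subsection{The Main Theorem}

\begin{theorem}[Stationary policies match history-dependent policies]\label{thm:main}
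Let $0<2L\tau<\eta\le1$ and $\eps>0$, and let $\mu$ be any history-dependent policy for the time step $\tau$. There are $\eta',h_0>0$ such that, for every $h\le h_0$, some stationary policy $\pi$ satisfies
\begin{equation}
\Lc_{h,\eta'}(\pi|f)\ \ge\ \Lc_{\tau,\eta}(\mu|f)-2L\tau-\eps\qquad\text{for all }f\in\Fc .
\end{equation}
\end{theorem}

The policy does not depend on $f$, and its tolerance $\eta'$ does not depend on $h$.

The proof passes through a finite {\em machine}. A machine has modes $0,1,\dots,M$, a nominal action $b(i)$ in the interior of $\Ac$ for each mode $i$, and a kernel $\kappa(\cdot|i,s)$ on the modes. It starts in mode $0$. At random times, called {\em ticks}, it redraws its mode from $\kappa$. Lemma~\ref{lem:emul}, stated after the proof, shows that a stationary policy can run any machine.

\begin{IEEEproof}
Choose $\bar n$ such that $T=\bar n\tau$ satisfies $e^{-T}\le\eps/2$. Let $\delta>0$ be small. The constants in $O(\cdot)$ depend only on $L$, $m$ and $\bar n$.

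\emph{The machine.} Let $a\mapsto\langle a\rangle$ round actions, with error at most $\delta$, to a finite subset of the interior of $\Ac$. Take a bounded set of $d_0$-measure at least $1-\delta$ and a cube containing its $(2T+2)$-neighborhood. Divide the cube into cubical cells of diameter at most $\delta$, and treat its complement as one more cell with an arbitrary center. Enlarge the seed of $\mu$ by independent samples $X_C\sim d_0(\cdot|C)$, one for each cell, chosen arbitrarily when $d_0(C)=0$. For a sequence of cells $C_0,C_1,\dots$, define
\[
\hat s_0=X_{C_0},\qquad \hat s_n=\text{the center of }C_n\ \ (n\ge1),\qquad \hat a_n=\mu_n(\xi,\hat s_0,\dots,\hat s_n).
\]

Let $H$ be a large integer. The machine makes decision $n=0,\dots,\bar n$ at tick number $nH+1$. It records the cell $C_n$ of the current state. It then draws its nominal action $b_n$ from the law of $\langle\hat a_n\rangle$ given $\langle\hat a_i\rangle=b_i$ for $i<n$, with the cells held fixed. Its mode consists of the tick count and these records, and is frozen after the last decision. There are finitely many modes.

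Apply Lemma~\ref{lem:emul} with $\nu=H/\tau$, and decrease $\eta'$ and $h_0$ to at most $\delta$. Fix $f$ and an adversary. By the principle of deferred decisions, we may draw the enlarged seed at the outset, independently of everything else, and put $b_n=\langle\hat a_n\rangle$. This does not change the law of the trajectory.

\emph{Timing.} Let $u_n$ be $h$ times the step at which decision $n$ is made. Choose $\delta'\le\delta$ so that $s_0$ is farther than $2\delta'$ from all cell boundaries with probability at least $1-\delta$. On the event $\Ec$ of Lemma~\ref{lem:emul}, the gaps between ticks are independent and geometric. Given $t_0$, the variable $u_n$ has mean $n\tau+\tau/H+O(h(n_1+n_c))$ and variance at most $(\bar n+1)/H$. Take $H$ large and then $h$ small. By Chebyshev's inequality, $|u_n-n\tau|\le\delta'$ for all $n\le\bar n$ with conditional probability at least $1-\delta$.

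Let $\Gc$ be the event that all these conditions hold and that $s_0$ lies in the chosen bounded set. Then $\Pr(\Gc)\ge1-4\delta$. The state moves at speed at most $2$. Hence, on $\Gc$, the cell $C_0$ contains $s_0$ and every $C_n$ is bounded. Write $s(u)=s_{\lfloor u/h\rfloor}$ and $a(u)=a_{\lfloor u/h\rfloor}$. On $\Gc$,
\begin{equation}\label{eq:close}
|s(n\tau)-\hat s_n|=O(\delta),\qquad |s(u)-\hat s_{\lfloor u/\tau\rfloor}|\le2\tau+O(\delta),\qquad \int_0^T|a(u)-\hat a_{\lfloor u/\tau\rfloor}|\,du=O(\delta)
\end{equation}
for $n\le\bar n$ and $u\le T$. Summing \eqref{eq:dyn} over a period of length $\tau$ gives, for $n<\bar n$ and small $\delta$,
\begin{equation}\label{eq:legal}
|\hat s_{n+1}-\hat s_n-\tau f(\hat s_n,\hat a_n)|\le2L\tau^2+O(\delta)\le\eta\tau .
\end{equation}

\emph{Comparison with $\mu$.} We define an adversary for the system with step $\tau$. Given that system's initial state, it draws $s_0$ from $d_0$ conditioned on the same cell, and simulates the process with step $h$. When $\mu$ plays $\hat a_n$, it uses $\langle\hat a_n\rangle$ as decision $n$ and continues the simulation up to the next decision. It then moves the step-$\tau$ system to the center of $C_{n+1}$. It switches permanently to zero perturbations if this move needs a perturbation larger than $\eta$, if $\Ec$ fails, or if $s_0\notin C_0$.

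This adversary uses only actions that $\mu$ has already played, so it is admissible. Realize the initial state of the step-$\tau$ system as $X_C$, where $C$ is the cell of $s_0$. This state has law $d_0$. By \eqref{eq:legal}, the resulting run of $\mu$ coincides with $(\hat s_n,\hat a_n)_{n\le\bar n}$ on $\Gc$. Its expected return is at least $\Lc_{\tau,\eta}(\mu|f)$.

Both returns are integrals of the piecewise constant reward against $e^{-u}du$. By \eqref{eq:close}, they differ on $\Gc$ by at most $2L\tau+O(\delta)+e^{-T}$. Off $\Gc$ they differ by at most $1$. Choosing $\delta$ small completes the proof.
\end{IEEEproof}

\begin{lemma}[Emulation]\label{lem:emul}
For every machine, $\nu>0$ and $\delta\in(0,1)$, there are integers $n_1,n_c$ and numbers $\eta',h_0>0$ such that, for every $h\le h_0$, some stationary policy has the following property. For every $f\in\Fc$ and every adversary of size $\eta'$, there is an event $\Ec$ of probability at least $1-\delta$ and a time $t_0\in[n_1,n_1+n_c)$, both determined by $s_0,\dots,s_{n_1}$. On $\Ec$, the steps from $t_0$ onward split into cycles of $n_c$ steps, and:
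\begin{enumerate}
\item[(a)] The mode is initially $0$. At the first step $t$ of each cycle, a tick occurs with probability $\nu hn_c$, independently of the past. At a tick, the mode $i$ is replaced by a sample from $\kappa(\cdot|i,s_t)$.
\item[(b)] In every cycle from the first tick onward, the average of $|a_t-b(i)|$ is at most $\delta$, where $i$ is the mode during that cycle.
\end{enumerate}
\end{lemma}

We prove the lemma in Sections~\ref{sec:net}--\ref{sec:ana}. First we derive two consequences. Let $J^{\rm st}_{h,\eta}(\Uc)$ and $J^{\rm hd}_{h,\eta}(\Uc)$ be the suprema of the global objective over stationary and history-dependent policies, respectively.

\begin{corollary}[Memory has no value]\label{cor:value}
For every nonempty $\Uc\subseteq\Fc$,
\[
\lim_{\eta\downarrow0}\liminf_{h\downarrow0}J^{\rm st}_{h,\eta}(\Uc)=\lim_{\eta\downarrow0}\limsup_{h\downarrow0}J^{\rm hd}_{h,\eta}(\Uc).
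\]
The same holds for the average objective over any finite set of environments.
\end{corollary}

\begin{IEEEproof}
The outer limits exist by monotonicity, and ``$\le$'' is clear. By Theorem~\ref{thm:main}, the left side is at least $J^{\rm hd}_{\tau,\eta}(\Uc)-2L\tau$ whenever $2L\tau<\eta$. Let $\tau\downarrow0$ and then $\eta\downarrow0$. The argument for averages is identical.
\end{IEEEproof}

Call $\Uc$ {\em identifiable} if the map $f\mapsto f(s,\cdot)$ is injective on $\Uc$ for $d_0$-almost every $s$. For a parametric family, this says that the response to the actions at the initial state determines the parameters.

\begin{corollary}[Heterogeneity has no cost]\label{cor:free}
Let $\Uc\subseteq\Fc$ be identifiable and compact under locally uniform convergence. For every $\eps>0$ there are $\eta',h_0>0$ such that, for every $h\le h_0$, one stationary policy $\pi$ satisfies
\[
\Lc_{h,\eta'}(\pi|f)\ge\Lc_h^\star(f)-\eps\qquad\text{for all }f\in\Uc .
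\]
\end{corollary}

\begin{IEEEproof}
Fix $T$ with $e^{-T}\le\eps/8$, and a small $\delta$. The constants below depend only on $T$, $L$ and $m$.

We first compare time steps. Take an action sequence with step $h\le\tau$, round it to a finite $\delta$-net of $\Ac$, and cut $[0,T]$ into blocks of length $\delta$. For small $\tau$, some sequence with step $\tau$ spends the same time on each action in each block, up to a total error $\delta^2$ per block. The distance between the two trajectories grows over a block from $x$ to at most $(1+L\delta)x+O(\delta^2)$. The returns therefore differ by $O(\delta)+e^{-T}$. Hence $\Lc_\tau^\star(f)\ge\Lc_h^\star(f)-\eps/4$ for all $f\in\Fc$ and $h\le\tau$, once $\tau$ is small.

Next, let $\Omega$ be the closed $(2T+2)$-neighborhood of a bounded set of $d_0$-measure at least $1-\delta$. The pairs $f,f'\in\Uc$ with $\sup_{\Omega\times\Ac}|f-f'|\ge\delta$ form a compact set. By identifiability, there is $\theta>0$ such that, with probability at least $1-\delta$ over $s_0$, every such pair differs by more than $\theta$ at $(s_0,a)$ for some $a\in\{0,e_1,\dots,e_m\}$.

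Let $\mu$ first play these $m+1$ actions. This reveals the values $f(s_0,a)$ up to an error $\eta+2Lm\tau$. It picks the best fit $\hat f$ from a finite $\theta/2$-net of $\Uc$ on $\Omega\times\Ac$. It then plays an action sequence that is optimal for $\hat f$ from $s_0$. For small $\eta$ and $\tau$, we have $\sup_{\Omega\times\Ac}|\hat f-f|<\delta$ outside an event of probability $2\delta$. Gr\"onwall's inequality gives
\[
\Lc_{\tau,\eta}(\mu|f)\ge\Lc_\tau^\star(f)-O(\delta+\eta+\tau)-e^{-T}\qquad\text{for all }f\in\Uc.
\]
Choose $\delta$, then $\eta$, then $\tau<\eta/(2L)$ small, and apply Theorem~\ref{thm:main} with accuracy $\eps/4$.
\end{IEEEproof}

\subsection{The Road Network}\label{sec:net}

Let $\Pi$ project onto the first two coordinates. Define the {\em position} $y_t=\Pi s_t/h\in\RR^2$ and the affine map $g_t=\Pi f(s_t,\cdot)$. Then
\[
y_{t+1}=y_t+g_t(a_t)+\Pi w_t,\qquad \sup_\Ac|g_{t+1}-g_t|\le2Lh .
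\]
The position takes steps of order one, while its dynamics change slowly. We lay out a sparse periodic network of roads in this plane. The road being followed records an estimate of $g_t$, and its translate in the periodic pattern records the mode.

\vspace{0.1cm}
\noindent{\bf Constants:} The {\em probe actions} are $c_0=0$ and $c_i=e_i/2$ for $i\in[m]$. For an affine map $u:\Ac\to\RR^2$, put $\|u\|=\max_i|u(c_i)|$. With $D=4m+1$,
\begin{equation}\label{eq:affine}
|u(a)|\le D\|u\|,\qquad |u(a)-u(a')|\le D\|u\|\,|a-a'|\qquad(a,a'\in\Ac).
\end{equation}
Choose $0<\sigma\le\min\{\delta/2,1/(10D)\}$ so that the $\sigma$-balls about all $b(i)$ and $c_i$ lie in $\Ac$. Choose integers $W\ge4\sqrt m(m+1)/\delta$ and $N>10M/\delta$. Then set, in this order,
\begin{gather*}
\beta=\frac{\sigma}{20L},\qquad \Gamma=2N(M+1)(60D+1)^{2m+2},\qquad \zeta_0=\frac{\beta}{5\sqrt\Gamma},\qquad J=\big\lceil(8/\zeta_0+1)^2\big\rceil,\\
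\zeta_j=\zeta_0(10L)^{-j}\ \ (j\in[J]),\qquad R=\frac{\zeta_J}{20L},\qquad \rho=\frac{R}{10D}.
\end{gather*}

\noindent{\bf Models:} A {\em model} is an affine map $z:\Ac\to\RR^2$ such that all $z(c_i)$ lie in $\rho\ZZ^2$, $\sup_\Ac|z|\le2$, and the matrix $Z$ formed by the first two columns of its linear part has singular values at least $1/(2L)$. There are finitely many models, and $\|Z\|_{\rm op}\le2$. By \eqref{eq:affine}, every affine $z$ with all $z(c_i)\in\rho\ZZ^2$ and $\|z-g_t\|\le10\rho$ is a model.

\vspace{0.1cm}
\noindent{\bf Junctions and roads:} A {\em junction} is a triple $q=(z,b,\phi)$ of a model, a nominal action of the machine, and a phase $\phi\in\{0,\dots,W-1\}$. There is a {\em road} from $q$ to $q'=(z',b',\phi')$ with shift $k$, for every $k\in\ZZ/N\ZZ$, whenever $\phi'=\phi+1\bmod W$ and $\|z'-z\|\le3R$. The model of this road is $z'$. Its {\em base action} is $c_{\phi'}$ if $\phi'\le m$, and $b'$ otherwise.

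Since $3R=30D\rho$, at most $\Gamma$ roads enter or leave each junction. This bound does not depend on $\rho$, which is why $\rho$ could be chosen last.

\begin{lemma}[Layout]\label{lem:layout}
There are integers $n$ and $\Lambda$, and a $\Lambda\ZZ^2$-periodic set of {\em sites} in $\RR^2$, with the following properties.
\begin{enumerate}
\item[(a)] Each junction has one site in each period. The translate of this site by $\Lambda x$, $x\in\ZZ^2$, has {\em index} $x^{(1)}\bmod N$.
\item[(b)] For each road from $q$ to $q'$ with shift $k$, a path of $n$ steps leads from every site of $q$ to a site of $q'$ whose index is larger by $k$. The paths are periodic, and every site that is not a junction site lies on exactly one path. Each step is within $5\beta$ of $z'(\bar b)$, where $z'$ and $\bar b$ are the model and base action of the road.
\item[(c)] Distinct sites are at least $\zeta_0$ apart. They are periodically colored by $[J]$ so that distinct sites within distance $4$ have distinct colors.
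\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For each road, choose a point $v^*$ with $|v^*-z'(\bar b)|\le3\beta$ and $|v^*|\ge3\beta$. Call a velocity admissible for the road if it lies in the open disc of radius $\beta$ about $v^*$. Choose distinct points $p_q\in[0,1)^2$ for the junctions, and an integer $T_0>2N/\beta$. For each road there is
\[
x\in p_{q'}-p_q+(k,0)+N\ZZ^2
\]
with $x/T_0$ admissible. Join $p_q$ to $p_q+x$ by moving for time $T_0/2$ with velocity $v$, and then for time $T_0/2$ with velocity $2x/T_0-v$. Both velocities are admissible for a nonempty open set of $v$.

Choose these curves one at a time, and view them on the torus $\RR^2/\ZZ^2$. Segments with different slopes meet in finitely many points. By excluding countably many lines of values of $v$, we ensure two things. First, all slopes are irrational and distinct. Second, apart from its endpoints, the new curve avoids every $p_q$ and every point already on two segments. Each segment is then embedded in the torus. A point other than the $p_q$ lies on at most three segments, and each $p_q$ lies on at most $\Gamma$.

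Lift all segments periodically to the plane. By compactness, there is $r_0>0$ such that every disc of radius $r_0$ meets at most $\Gamma$ lifted segments. Scale space and time by an integer $\Lambda\ge\max\{10,\beta/r_0\}$, put $n=\Lambda T_0$, and mark each curve at the integer times. By convexity, each step between consecutive marks is admissible. Marks on one segment are at least $2\beta$ apart. Hence every open disc of radius $\beta$ contains at most $\Gamma$ marks.

Now move the marks one at a time, each together with its translates, by at most $\beta/4$. A junction mark is shared by its roads and is moved once. We require each mark to end at distance at least $\zeta_0$ from those already moved. At most $\Gamma$ of them can interfere, and $\Gamma\zeta_0^2<(\beta/4)^2$, so a comparison of areas shows that this is possible. The moved marks are the sites. Each step has changed by at most $\beta/2$, which gives (a) and (b).

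By packing, at most $J$ sites lie within distance $4$ of any site, including itself. Greedy coloring modulo the period gives (c).
\end{IEEEproof}

An intermediate site of a path is given the index of the junction site at the end of that path.

\subsection{The Stationary Policy}\label{sec:policy}

A site $x$ of color $j$ carries two {\em nodes}, $x$ and $x+\zeta_je_1$. Distinct nodes are at least $\zeta_J\ge20R$ apart. The purpose of these pairs is to prevent a trajectory with a wrong model from circulating in the network forever.

At the state $s$, let $y=\Pi s/h$ and let $x$ be a nearest node. With probability $\min\{1,(2-|y-x|/R)_+\}$, apply the rule below. Otherwise, play an action uniformly distributed on $\Ac$.

\vspace{0.1cm}
\noindent{\bf Choice of road:} If $x$ belongs to an intermediate site, keep its path. Suppose that it belongs to a site of the junction $(z,b,\phi)$. Take the road with $z'=z$, $b'=b$ and shift $0$, with two exceptions.
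\begin{itemize}
\item If $\phi\le m$, update the model. Round $y-x$ to $\rho\ZZ^2$ by unbiased random rounding of each coordinate to an adjacent grid value. Add the result to $z(c_\phi)$, and keep the other values $z(c_i)$. The resulting $z'$ satisfies $\|z'-z\|\le3R$. If it is not a model, play a uniform action instead.
\item If $\phi=W-1$, a tick occurs with probability $\nu hn_c$. The indices $1,\dots,M$ represent the modes $1,\dots,M$, and all other indices represent mode $0$. At a tick, read the mode $i$ from the index and draw $i'\sim\kappa(\cdot|i,s)$. Take the road with $b'=b(i')$ and the shift that makes the new index $i'$.
\end{itemize}

\noindent{\bf Choice of action:} Choose the target $x'$ uniformly from the two nodes of the next site on the path. Write $z$ and $\bar b$ for the model and base action of the chosen road. Put
\[
\bar a=\bar b+\big(Z^{-1}(x'-y-z(\bar b)),0,\dots,0\big),\qquad\text{so that}\qquad y+z(\bar a)=x'.
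\]
Play an action uniformly distributed on the ball of radius $\rho$ about $\bar a$.

\vspace{0.1cm}
By Lemma~\ref{lem:layout}(b), $|x'-y-z(\bar b)|\le5\beta+\zeta_1+2R\le6\beta$. Both $\bar a$ and the action played are therefore within $12L\beta+\rho\le\sigma$ of $\bar b$, and they lie in $\Ac$. The law of the action depends on $s$ alone, so the policy is stationary.

\subsection{Proof of Lemma~\ref{lem:emul}}\label{sec:ana}

A cycle consists of $W$ consecutive roads, starting from a junction of phase $W-1$. Define
\[
n_c=Wn,\qquad n'=\lceil2L\Lambda\rceil,\qquad k_0=\lceil\log_{10}(3/\rho)\rceil,\qquad n''=(2k_0+1)n_c,\qquad n_0=n'+n''.
\]
We require $\eta'\le\rho$, $2Lhn_0\le\rho$ and $\nu hn_c\le1$.

In any window of $n_0$ steps, let $g$ be the value of $g_t$ at its start. Suppose that the rule aims at $x'$ along a road with model $z$. The randomization of the action, the perturbation, and the change in $g_t$ each move the landing point by at most $\rho$. Hence
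\begin{equation}\label{eq:land}
\big|y_{t+1}-x'-(g-z)(\bar a)\big|\le3\rho,\qquad\text{and so}\qquad |y_{t+1}-x'|\le D\|g-z\|+3\rho .
\end{equation}
Suppose further that this step ends a road at a junction of phase $i\le m$, and that the model is then updated at the node $x'$. We have $|\bar a-c_i|\le\sigma\le1/(10D)$, and the rounding error is at most $2\rho$. By \eqref{eq:affine} and \eqref{eq:land},
\begin{equation}\label{eq:contract}
|(g-z')(c_i)|\le\tfrac1{10}\|g-z\|+5\rho .
\end{equation}
If the update is made at the other node of the same site, this bound holds with an additional term $\zeta_1$.

Say that the process is {\em captured} at time $t$ if $y_t$ is within $R$ of a node of a junction $(z,b,W-1)$ with $\|g_t-z\|\le9\rho$. Call a position {\em free} if the policy plays the uniform action there with probability at least $1/2$. Every position at distance at least $2R$ from all nodes is free.

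\vspace{0.1cm}
\noindent{\bf Step 1: Capture is permanent.} Start a window at a time of capture. As long as $\|g-z\|\le9\rho$, \eqref{eq:land} places the next position within $9D\rho+3\rho\le R$ of its target. The rule is therefore applied again with probability one. By \eqref{eq:contract}, each update leaves an error of at most $6\rho$ at its probe action. Thus the result is a model, and $\|g-z\|\le9\rho$ is preserved.

After one cycle all $m+1$ values have been updated, so $\|g_{t+n_c}-z\|\le7\rho$. The process is captured again. This holds for all outcomes of the randomization and all perturbations.

\vspace{0.1cm}
\noindent{\bf Step 2: A free position leads to capture with positive probability.} Start a window at a free position $y$, and choose a model $z$ with $\|z-g\|\le\rho$. The disc of radius $n'/(2L)\ge\Lambda$ about $y+n'g(0)$ contains a site $x$ of the junction $(z,b(0),W-1)$. Divide the segment from $y$ to $x$ into $n'$ equal steps. Move each intermediate waypoint by at most $3R$, so that it is at distance at least $3R$ from all nodes.

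From within $R$ of one waypoint, the displacement to the next is within $1/(2L)+7R\le3/(4L)$ of $g(0)$. By Assumption~\ref{ass:reg}, it equals $g(a)$ for some $|a|\le3/4$. Every action within $\rho$ of $a$ lands within $3\rho\le R$ of the next waypoint. If that waypoint is intermediate, the new position is again free.

Let $p_1$ be $2^{-m-1}$ times the volume of a ball of radius $\rho$ in $\RR^m$. With probability at least $p_1^{n'}$, the process follows all the waypoints and is captured at $x$.

\vspace{0.1cm}
\noindent{\bf Step 3: There are no traps.} We show that, from any position, the process is free or captured at some time within $n''$ steps with probability at least $4^{-n''}$.

At a position $y$ that is not free, the rule selects a road with probability at least $1/2$. Let its next site have color $j$, and let $\bar a,\bar a'$ be the actions aimed at the two nodes of that site. Their difference is $\pm(Z^{-1}\zeta_je_1,0,\dots,0)$. The ideal landing points $y+g(\bar a)$ and $y+g(\bar a')$ therefore satisfy
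\begin{equation}\label{eq:pair}
\frac{\zeta_j}{2L}\le|g(\bar a)-g(\bar a')|\le2L\zeta_j ,
\end{equation}
however inaccurate the model is. There are two cases.

In the first case, one ideal landing point is at distance at least $3R$ from all nodes. Choosing its target leads to a free position.

In the second case, both ideal landing points are within $3R$ of nodes. By \eqref{eq:pair} and $R\le\zeta_j/(20L)$, the distance between these nodes lies in $[\zeta_j/(5L),\,3L\zeta_j]$. But the distance between two nodes is either $0$, or some $\zeta_i$ with $i\in[J]$, or at least $\zeta_0-\zeta_1\ge9L\zeta_j$. Of these values only $\zeta_j$ lies in the interval. The two nodes thus belong to a single site of color $j$. Since $|g|\le1$ and $|z|\le2$, this site is within distance $4$ of the intended one. By Lemma~\ref{lem:layout}(c), it is the intended one. The next position is therefore either free or within $2R$ of a node of the correct site. The two nodes may have been interchanged.

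Call a step {\em good} if a road is selected and, in the first case, a target leading to a free position is chosen. At a position that is not free, a step is good with conditional probability at least $1/4$. It remains to show that $n''$ good steps without a free position lead to capture.

Along such steps the process follows the paths of the network, and completes at least $2k_0$ full cycles. Let $e$ denote $\|g-z\|$ for the current model, so that $e\le3$. Every update leaves an error of at most $e/10+c$ at its probe action, where $c=5\rho+\zeta_1$. Suppose that $e\le X$ at the start of a cycle, with $X\ge10c/9$. Then $e\le X$ throughout the cycle, and $e\le X/10+c$ at its end. After $k_0$ cycles, and from then on,
\[
e\le\rho+\tfrac{10}9(5\rho+\zeta_1)\le2\zeta_1 .
\]
By \eqref{eq:affine}, the vector between the two ideal landing points now differs from the vector between their targets by at most $D\cdot2\zeta_1\cdot2L\zeta_j\le\zeta_j$. An interchange would require a difference of at least $2\zeta_j-6R>\zeta_j$, so none occurs.

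The same recursion then holds with $c=5\rho$. After $k_0$ further cycles, $e\le\rho+50\rho/9\le7\rho$. The last road of the cycle uses this final model, because $W-1>m$. By \eqref{eq:land}, the process ends within $R$ of its target, and $\|g_t-z\|\le8\rho$. It is captured.

By Steps 2 and 3, from any history, capture occurs within $n_0$ steps with probability at least $p_0=4^{-n''}p_1^{n'}$. Choose a multiple $n_1$ of $n_0$ with $(1-p_0)^{n_1/n_0}\le\delta/10$. The process is then captured by time $n_1$ with probability at least $1-\delta/10$. None of these constants depends on $h$, $f$ or the adversary.

\vspace{0.1cm}
\noindent{\bf Step 4: The initial mode is $0$.} We cannot control where capture takes place, so we use symmetry. For $g=\Pi f(s,\cdot)$, define a reference chain $y_{t+1}=y_t+g(a_t)$ that runs the policy with ticks disabled. Let $\psi(g,y)$ be the probability that this chain, started at $y$, is at time $n_1$ within $2R$ of a node with index in $[M]$.

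Without ticks the policy never reads the index. The chain is therefore invariant under translation by $\Lambda e_1$, which increases every index by one. It follows that
\begin{equation}\label{eq:sym}
\sum_{k=0}^{N-1}\psi(g,y+k\Lambda e_1)\le M .
\end{equation}

With ticks disabled, the law of the action is Lipschitz in $y$ in total variation, with a constant $C$ independent of $h$. Indeed, it is periodic, and it is a finite mixture with Lipschitz weights. Each component is uniform either on $\Ac$ or on a $\rho$-ball whose center is Lipschitz in $y$.

Start the true process at $s'=s+k\Lambda he_1$ with $0\le k<N$, and start the reference chain for $g=\Pi f(s,\cdot)$ at $\Pi s'/h$. Couple their actions maximally at each step. As long as the actions agree, the positions up to time $n_1$ differ by at most
\[
\upsilon=n_1\big(\eta'+Lh(N\Lambda+2n_1)\big).
\]
The coupling thus fails by time $n_1$ with probability at most $n_1(C\upsilon+\nu hn_c)$. Choose $\eta'$ and $h_0$ so small that this is at most $\delta/10$ and $\upsilon\le R$.

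Let $\varphi(s')$ be the probability that the true process started at $s'$ is at time $n_1$ within $R$ of a node with index in $[M]$. By the coupling and \eqref{eq:sym}, for every $s$,
\[
\frac1N\sum_{k=0}^{N-1}\varphi(s+k\Lambda he_1)\le\frac MN+\frac\delta{10}\le\frac\delta5 .
\]
Translation is continuous in $L^1$. For small $h_0$, each of these shifts therefore changes the density of $d_0$ by at most $\delta/10$ in $L^1$. Integrating over $s$ gives $\EE\,\varphi(s_0)\le3\delta/10$.

\vspace{0.1cm}
\noindent{\bf Step 5: Conclusion.} Let $\Ec$ be the event that the process has been captured by time $n_1$ and that its site at time $n_1$ represents mode $0$. By Steps 1, 3 and 4, $\Pr(\Ec)\ge1-\delta$. Let $t_0$ be the first start of a cycle at or after $n_1$.

By Step 1, on $\Ec$ the process follows the network forever. Its index and nominal action change only at ticks, and they change as the machine prescribes. This is (a). In each cycle, the $m+1$ roads with probe actions contribute at most $2\sqrt m(m+1)/W\le\delta/2$ to the average in (b). The other roads contribute at most $\sigma\le\delta/2$. This proves Lemma~\ref{lem:emul}, and with it Theorem~\ref{thm:main}. \hfill$\blacksquare$

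\section{Examples}

\subsection{Comparison with QAvg and FedRQ}

Return to $f_\pm(s,a)=\pm a/2$ on $\RR^2$, and fix $\delta\in(0,1/9)$. Let $u$ be smooth and nondecreasing, with $u=0$ on $(-\infty,\delta]$ and $u=1$ on $[2\delta,\infty)$. Let
\[
r(s,a)=(1-\delta)u(s^{(1)})+\delta\big(1-|a|/2\big),
\]
and let $d_0$ be uniform on $[-\delta,\delta]^2$. Assumptions~\ref{ass:reg} and~\ref{ass:sep} hold for a suitable $L$. The two environments can reach the same set of next states, as assumed in \cite{hwang}.

\begin{proposition}\label{prop:gap}
For all small $h$, FedSM earns at least $1-8\delta$ in both environments. For every $\omega\in[0,1]$, the greedy policy of \eqref{eq:fedrq} earns $\delta$ in both. The worst-case value over any $(s,a)$-rectangular covering set containing both environments is at most $\delta$.
\end{proposition}

\begin{IEEEproof}
Increasing $s^{(1)}$ at speed $1/2$ gives $\Lc_h^\star(f_\pm)\ge(1-\delta)e^{-6\delta-h}\ge1-7\delta-h$. The first claim follows from \eqref{eq:t1a} with $h$ and then $\eps$ small. In a rectangular set, the sign can be chosen for each action so that $s^{(1)}$ never increases. This gives the last claim.

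For the second claim, let $V$ be the fixed point of the contraction
\[
V\mapsto(1-\gamma)r(\cdot,0)+\gamma(1-\omega)V+\gamma\omega\min_{a\in\Ac}V(\cdot+ha/2).
\]
Put $C=\sup|u''|$. The inequality $V(s+v)+V(s-v)-2V(s)\le C|v|^2$ holds for $r(\cdot,0)$. It is preserved by translations, infima, convex combinations and limits, so it holds for $V$. Define $Q$ from $V$ by \eqref{eq:fedrq}. Then $Q(\cdot,0)=V$, and for small $h$ and all $a\ne0$,
\[
Q(s,a)-Q(s,0)\le-(1-\gamma)\delta|a|/2+Ch^2|a|^2/8<0 .
\]
Hence $Q$ is the solution of \eqref{eq:fedrq}, and its only greedy action is $0$. The state never moves, and the return is $\delta$.
\end{IEEEproof}

\subsection{The Effect of Brownian Noise}

The perturbations in \eqref{eq:dyn} move the state by $O(h)$ per step, as errors in physical parameters do. Gaussian noise of order $\sqrt h$ gives all kernels a common support, and then the conclusion fails.

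\begin{proposition}\label{prop:noise}
Replace $hw_t$ in \eqref{eq:dyn} by independent $\mathcal N(0,hI)$ noise. There is an instance with two environments, satisfying Assumptions~\ref{ass:reg} and~\ref{ass:sep}, in which history-dependent policies exceed stationary ones by a positive constant for all $h\in(0,1]$. This holds for both the average and the worst-case objective.
\end{proposition}

\begin{IEEEproof}
Let $d=3$, $m=2$ and $f_\theta(s,a)=(\theta\lambda a^{(1)},\lambda a^{(2)},\theta/2)$, where $\theta=\pm1$ and $0<\lambda\le1/2$. Let $r=\Phi(s^{(1)})$, with $\Phi$ the standard normal distribution function, and let $d_0=\mathcal N(0,\mathrm{diag}(1,1,\lambda^{-2}))$. The policy $a\equiv0$ earns $1/2$. The constants below are absolute.

A history-dependent policy can play $0$ for $t_1=\lceil1/h\rceil$ steps. It then sets $a^{(1)}$ permanently to the sign of the observed change in $s^{(3)}$. This sign equals $\theta$ with probability $P\ge\Phi(1/2)$. The expected reward at time $t\ge t_1$ is
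\[
\frac12+(2P-1)\Big[\Phi\Big(\frac{\lambda(t-t_1)h}{\sqrt{2+th}}\Big)-\frac12\Big].
\]
The return is thus at least $1/2+c\lambda$ in both environments, for some $c>0$.

Let $U$ be the value function of $a\equiv0$, as a function of $s^{(1)}$, convolved with one step of the noise. Then $|U'|,|U''|\le1$. By telescoping and Taylor's formula, any policy earns
\[
\frac12+\lambda h\sum_{t\ge0}\gamma^{t+1}\EE_\theta\big[\theta a_t^{(1)}U'(s_t^{(1)})\big]+O(\lambda^2).
\]
By the chain rule for relative entropy and Pinsker's inequality, the law of $s_t$ is within $\lambda\sqrt{th}$ in total variation of its law under $a\equiv0$. The latter laws for $\theta=\pm1$ are within $\lambda th$ of each other. For a stationary policy, $\EE[a_t^{(1)}|s_t]$ is the same function in both environments. The average over $\theta$ of the expectation above is therefore $O(\lambda(1+th))$. The average return, and hence the worst-case return, is at most $1/2+O(\lambda^2)$. Choose $\lambda$ small.
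\end{IEEEproof}

\section{Conclusions}

We determined what a single stationary policy can achieve in heterogeneous continuous environments that are deterministic up to small perturbations. For separated local environments, the optimal FRL-EH values are given by the local Q functions and can be approached after one round of communication. For arbitrary covering sets and small time steps, stationary policies match history-dependent ones. On compact identifiable sets, they match the personalized optimum of every environment. An error floor that persists in this last regime therefore comes from the algorithm or from a restricted policy class, and not from sharing the policy.

Our policies depend on the state at a very fine scale, and we do not claim that gradient-based training finds them. It remains open to determine the cost of heterogeneity under a given bound on the Lipschitz constant of the policy, or under a given level of observation noise. It is also open whether one actuator suffices in Theorem~\ref{thm:main}.

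\end{document}
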